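\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\Q}{\mathbb Q}
\newcommand{\T}{\mathcal T}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\dto}{\stackrel{\mathcal D}{\longrightarrow}}
\newcommand{\e}{\varepsilon}

\title{A phase transition for the nonparametric MLE of the incubation time distribution in the singly and doubly interval censored model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the nonparametric maximum likelihood estimator (MLE) of the incubation time distribution from $n$ singly ($k=1$) or doubly ($k=2$) interval censored observations, recorded in a time unit $h\ge0$ which may depend on $n$. The incubation density is assumed bounded, continuous and positive on a bounded support. The lengths of the censoring intervals are rounded from a bounded density and stay away from zero and infinity. At an interior point we find the limit distribution of the MLE in all regimes, with a transition at $h\asymp n^{-1/(2k+1)}$. For continuous doubly censored data the rate is $n^{1/5}$ and the limit is given by the invelope of integrated Brownian motion. We show that three properties are each equivalent to $nh^{2k+1}\to\infty$: asymptotic normality of the MLE, a standard normal limit after studentizing by the observed Fisher information, and consistency of the bootstrap. One enlarged critical value makes the Fisher information intervals asymptotically valid uniformly in $h$.
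\end{abstract}

\noindent\emph{AMS subject classifications:} Primary 62G05, 62N01; secondary 62G15, 62G20.\\
\emph{Keywords:} incubation time, double interval censoring, deconvolution, Fisher information, bootstrap, invelope.

\section{Introduction}

The incubation time of a disease is the delay between two events which are rarely seen exactly. The infection time $I$ is only known to lie in an exposure interval, which we shift to $[0,E]$, and it is modeled as uniform on this interval. Symptoms start at $S=I+U$, where the incubation time $U$ has distribution function $F_0$. In the \emph{singly} interval censored model $S$ is recorded, up to the time unit in use. In the \emph{doubly} interval censored model one only gets an interval $(S_L,S_R]$ containing $S$; see \cite{reich} and \cite{lauer}.

There are two asymptotic theories for the nonparametric MLE $\hat F_n$. Groeneboom \cite{G-discrete} considers data recorded in days. There $\hat F_n$ estimates the finitely many averages $\int_{i-1}^iF_0$ and is asymptotically normal at rate $\sqrt n$; in the doubly censored model consistency is assumed. That paper proposes two kinds of confidence intervals. One uses the inverse of the observed Fisher information on the points of mass of $\hat F_n$, and the other uses the bootstrap. For singly censored data in continuous time, on the other hand, the rate is $n^{1/3}$ and the limit is Chernoff's distribution \cite{G-cont}. For doubly censored data in continuous time we know of no published limit theorem.

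A data set comes with a sample size $n$ and a time unit $h$, and neither theory says whether it applies to this pair. We answer this question. Write $k=1$ for the singly and $k=2$ for the doubly censored model. Under conditions (C1)--(C3) of Section~\ref{sec:model} we prove the following at each point inside the support of $F_0$.
\begin{enumerate}
\item The limit distribution of $\hat F_n$ is governed by the limit of $nh^{2k+1}$ in $[0,\infty]$, and we determine it for every value of this limit (Theorem~\ref{th:limit}).
\item The normal approximation, the calibration of the Fisher information intervals by normal quantiles, and the bootstrap are all correct if and only if $nh^{2k+1}\to\infty$ (Theorem~\ref{th:threshold}). So the discrete theory needs $n\gg h^{-3}$ for singly censored data, but $n\gg h^{-5}$ for doubly censored data.
\item The Fisher information intervals can be repaired for all $h$ at once by changing the critical value (Theorem~\ref{th:intervals}).
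\end{enumerate}

The closest earlier result is that of Tang, Banerjee and Kosorok \cite{TBK}, who found a transition at $h\asymp n^{-1/3}$ for current status data on a grid; see also \cite{ZKW}. In that model the MLE is the slope of an explicit convex minorant. Here it has no explicit form, and its value at a point is coupled to its values everywhere else. Control of this coupling is the main effort in \cite{G-cont}, as is explained in \cite{GJ}. We replace the integral equations used there by a weak compactness argument, which covers both models and all $h$.

The invelope was introduced by Groeneboom, Jongbloed and Wellner \cite{GJWa,GJWb} for the estimation of convex functions. Standard errors from the information matrix on the support of the MLE go back to Peto \cite{peto} and Turnbull \cite{turnbull}. Deng, Han and Zhang \cite{DHZ} and Deng, Han and Sen \cite{DHS} discovered that explicit monotone and convex estimators become pivotal when normalized by the length of a constant or linear piece. Their pivots appear at one end of our family of limits. For bootstrap failure in cube root problems see \cite{kosorok} and \cite{SBW}.

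\subsection{Outline of the paper}
Section~\ref{sec:model} describes the model and gives the limit distribution of the MLE. Section~\ref{sec:ci} treats confidence intervals, and Section~\ref{sec:conclusion} lists what remains open. All proofs are in the appendix.

\section{The nonparametric model}\label{sec:model}

The time unit is $h\in\mathcal H=\{1,1/2,1/3,\dots\}\cup\{0\}$. For any $h>0$ let $\T_h=h\mathbb Z$, let $\lambda_h$ put mass $h$ at each point of $\T_h$, and let $\lceil t\rceil_h$ and $\lfloor t\rfloor_h$ denote rounding to $\T_h$. For $h=0$ we take $\T_0=\R$, Lebesgue measure, and no rounding. We write $W=S_R-S_L$. For $k=1$ the variable $W$ is to be deleted from all formulas.

\begin{itemize}
\item[(C1)] $F_0$ has a bounded density $f_0$, which is continuous and positive on $(0,M)$ and zero outside $[0,M]$.
\item[(C2)] $E=\lceil E^0\rceil_h$ and $W=\lceil W^0\rceil_h$, where $(E^0,W^0)$ has a fixed bounded density, vanishing outside $[e_0,e_1]^k$, with $0<e_0<e_1<\infty$.
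\item[(C3)] $U$ is independent of $(E,W,I)$, and $I$ is uniform on $[0,E]$ given $(E,W)$. We observe $n$ independent copies of $X=(E,W,Z)$. For $k=1$, $Z=\lceil S\rceil_h$. For $k=2$, $Z=S_R$, where $S_R-\lceil S\rceil_h$ is uniform on $\T_h\cap[0,W)$ given $(E,W,I,U)$.
\end{itemize}

As in \cite{G-discrete}, the parameter is the distribution function
\[
\bar F_0(t)=h^{-1}\int_{t-h}^tF_0(s)\,ds,\qquad t\in\T_h,
\]
with $\bar F_0=F_0$ if $h=0$. For a distribution function $F$ on $\T_h\cap[h,\infty)$ let $G_F=F$ if $k=1$, and $G_F(t)=\int_{(-\infty,t]}F\,d\lambda_h$ if $k=2$. For $x=(e,w,z)$ define
\[
Dg(x)=\begin{cases}g(z)-g(z-e),&k=1,\\ g(z)-g(z-e)-g(z-w)+g(z-e-w),&k=2.\end{cases}
\]
We call the $2^k$ arguments $z-a$ of $g$ the \emph{corners} of $x$, and denote the lowest one by $y$. So $a$ runs through $0,e$, or through $0,e,w,e+w$.

Put $q_F=DG_F$, and let $G_0$ and $q_0$ correspond to $\bar F_0$. For $k=2$ we have $G_0(t)=\int_0^tF_0$. Then $X$ has density $q_0$ with respect to
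\[
d\mu=(ew)^{-1}\,dP_{E,W}(e,w)\,d\lambda_h(z).
\]
The MLE $\hat F_n$ is any finitely supported maximizer of $\sum_i\log q_F(X_i)$. It does not use $M$. We write $\hat G_n$ and $\hat q_n$ for the corresponding functions.

Fix $t_0\in(0,M)$. For a sequence $h=h_n$ put $t_n=\lceil t_0\rceil_h$, and define
\[
\kappa=\E\,\frac1{EW}\sum_a\frac1{q_0(E,W,t_0+a)}\quad\text{(evaluated for }h=0),
\]
\[
\delta_n=\{n\kappa f_0(t_0)^2\}^{-1/(2k+1)},\qquad c_n=h_n/\delta_n,\qquad
\rho_n=\min\bigl\{n^{-1/(2k+1)},(nh_n^{2k-1})^{-1/2}\bigr\}.
\]

The limits come from monotone ($k=1$) or convex ($k=2$) regression on the whole of $\T_c$. Let $\phi_0(t)=t^k/k!$. For $c\ge0$ and a continuous function $Y$ with $Y(0)=0$, put $Y_c(t)=Y(\lfloor t\rfloor_c)$. We say that $(\phi,H)$ \emph{solves $P(c,Y)$} if, with derivatives in the sense of distributions,
\begin{itemize}
\item[(i)] $\nu=\phi^{(k)}$ is a nonnegative measure on $\T_c$;
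\item[(ii)] $(-1)^kH^{(k)}=(\phi-\phi_0)\lambda_c-dY_c$;
\item[(iii)] $H\ge0$, and $H=0$ on $\supp\nu$;
\item[(iv)] $\phi(t)-\phi_0(t)=o(|t|^k)$ as $|t|\to\infty$.
\end{itemize}
We take $\phi$ right-continuous and $H$ left-continuous. Points of $\supp\nu$ are called \emph{knots}. Throughout, $B$ is standard two-sided Brownian motion.

\begin{lemma}\label{lem:unique}
For $c\ge0$ and $\theta>0$, the problem $P(c,\theta B)$ almost surely has exactly one solution.
\end{lemma}

Let $\pi(g)=g(0)$ if $k=1$. If $k=2$, let $\pi(g)=\{g(0)-g(-c)\}/c$, which is read as $g'(0+)$ for $c=0$. We put $\Xi_c(Y)=\pi(\phi-\phi_0)$ and $\Xi_c=\Xi_c(B)$. The law of $\Xi_c$ depends only on $k$ and $c$.

\begin{theorem}\label{th:limit}
Assume {\rm(C1)--(C3)}, and let $h_n\to0$ and $c_n\to c\in[0,\infty]$.
\begin{enumerate}
\item[(i)] If $c<\infty$, then
\[
\bigl\{n\kappa/f_0(t_0)^{2k-1}\bigr\}^{1/(2k+1)}\{\hat F_n(t_n)-\bar F_0(t_n)\}\dto\Xi_c.
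\]
\item[(ii)] If $c=\infty$, then $(n\kappa h_n^{2k-1})^{1/2}\{\hat F_n(t_n)-\bar F_0(t_n)\}\dto N(0,k)$.
\item[(iii)] Let $\e>0$. No estimator of $\bar F(t_n)$ has error $o_p(\rho_n)$ uniformly over the $F$ which satisfy {\rm(C1)} and $\|f-f_0\|_\infty\le\e$.
\end{enumerate}
\end{theorem}

\begin{remark}
The theorem includes $h_n\equiv0$. For $k=1$ we have $\Xi_0\stackrel{\mathcal D}=4^{1/3}\operatorname{argmin}\{B(t)+t^2\}$, and we recover the limit in \cite{G-cont}, without smoothness of the density of $E$ and without the condition that exposure times longer than $M/2$ occur. For $k=2$, $\Xi_0$ is the third derivative at zero of the invelope \cite{GJWa} of $\int_0^tB+t^4/24$.
\end{remark}

\begin{remark}
For fixed $h>0$ the proof shows that $\hat F_n$ is consistent and that the Fisher information is nonsingular. Under (C1)--(C3) these two assumptions of \cite{G-discrete} are therefore not needed.
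\end{remark}

\section{Confidence intervals}\label{sec:ci}

Let $\PP_n$ be the empirical measure of the $X_i$, and extend $q_F$ linearly to signed measures $\gamma$. Define
\begin{equation}\label{sigma}
\hat\sigma_n^2=\sup_\gamma\frac{\gamma([0,t_n])^2}{\PP_n(q_\gamma/\hat q_n)^2},\qquad
\hat T_n=\frac{\sqrt n\{\hat F_n(t_n)-\bar F_0(t_n)\}}{\hat\sigma_n}.
\end{equation}
The supremum is over signed measures of total mass zero on the points of mass of $\hat F_n$, with $0/0=0$. The denominator is the quadratic form of the observed Fisher information for these masses. So $\hat\sigma_n^2$ is the variance estimate of Section~4 of \cite{G-discrete}, obtained there by inverting this matrix. The corresponding intervals are
\begin{equation}\label{wald}
\bigl[\hat F_n(t_n)-z\hat\sigma_n/\sqrt n,\ \hat F_n(t_n)+z\hat\sigma_n/\sqrt n\,\bigr].
\end{equation}

Let $\hat F_n^*$ be an MLE for a sample of size $n$ from $\PP_n$. We call the bootstrap \emph{consistent} if the Prokhorov distance between the conditional law of $\{\hat F_n^*(t_n)-\hat F_n(t_n)\}/\rho_n$ and the law of $\{\hat F_n(t_n)-\bar F_0(t_n)\}/\rho_n$ tends to zero in probability.

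\begin{theorem}\label{th:threshold}
Assume {\rm(C1)--(C3)}. For any sequence $h_n\in\mathcal H$ the following are equivalent.
\begin{enumerate}
\item[(a)] $nh_n^{2k+1}\to\infty$.
\item[(b)] $\hat F_n(t_n)$ has a nondegenerate normal limit under some nonrandom centering and scaling.
\item[(c)] $\hat T_n\dto N(0,1)$.
\item[(d)] The bootstrap is consistent.
\end{enumerate}
If $c_n\to c<\infty$, then for all sufficiently small $\alpha$ the interval \eqref{wald} with the normal critical value $z=\Phi^{-1}(1-\alpha/2)$ has asymptotic coverage below $1-\alpha$.
\end{theorem}

The standard error nevertheless has the right order in all regimes. For the solution of $P(c,B)$ define
\[
V_c=\sup_g\ \pi(g)^2\Big/\int g^2\,d\lambda_c,\qquad T_c=\Xi_c/\sqrt{V_c}.
\]
Here $g$ runs through the compactly supported functions for which $g^{(k)}$ is a signed measure on finitely many knots. Let $T_\infty$ be standard normal.

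Put $V_c^*=V_c$, except that for $(k,c)=(2,0)$ we put $V_0^*=12/(\tau^+-\tau^-)^3$, where $\tau^-<0<\tau^+$ are the knots next to zero. Let $T_c^*=\Xi_c/\sqrt{V_c^*}$. Then $T_0^*$ is, up to a constant, the pivot of \cite{DHZ} for $k=1$ and that of \cite{DHS} for $k=2$.

\begin{theorem}\label{th:intervals}
Assume {\rm(C1)--(C3)}.
\begin{enumerate}
\item[(i)] Let $h_n\in\mathcal H$ and $c_n\to c\in[0,\infty]$. Then $\hat\sigma_n/(\rho_n\sqrt n)$ and its inverse are $O_p(1)$. If $(k,c)\ne(2,0)$, then $\hat T_n\dto T_c$. If $(k,c)=(2,0)$, then for all $x>0$,
\[
P(|T_0^*|>x)\le\liminf_nP(|\hat T_n|>x)\le\limsup_nP(|\hat T_n|\ge x)\le P(|T_0|\ge x).
\]
\item[(ii)] For each $\alpha\in(0,1)$ there is a finite $z$, depending only on $k$ and $\alpha$, such that $P(|T_c|\ge z)\le\alpha$ for all $c\in[0,\infty]$. For any such $z$,
\[
\liminf_{n\to\infty}\ \inf_{h\in\mathcal H}P\{\text{the interval \eqref{wald} contains }\bar F_0(t_n)\}\ge1-\alpha.
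\]
\end{enumerate}
\end{theorem}

These intervals need no estimate of $f_0$, no bandwidth and no choice between regimes. Their length has the order $\rho_n$ of the lower bound in Theorem~\ref{th:limit}(iii).

\section{Conclusion}\label{sec:conclusion}

The discrete and continuous theories are the two ends of one family of limits. The normal and bootstrap methods of the discrete theory hold precisely when $nh^{2k+1}\to\infty$, and the Fisher information intervals survive below this threshold with a larger critical value.

Some questions remain. For $(k,c)=(2,0)$ we obtain the limit of the MLE, but only bounds for the studentized MLE, because we have not excluded that two points of mass merge in the limit. We have not computed the critical values; this requires simulation of $P(c,B)$. Our coverage statement is uniform in $h$, but it is for fixed $F_0$ and $t_0$. Censoring intervals with lengths near zero are not covered.

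\section{Appendix. Proofs}

The letter $C$ denotes constants which do not depend on $n$ or $h$. We refer to \cite{VW} as VW.

\subsection{The limit problem}

If $(\phi,H)$ solves $P(c,Y)$ and $L>0$, then $(L^{-k}\phi(L\cdot),L^{-2k}H(L\cdot))$ solves $P(c/L,L^{-k-1}Y(L\cdot))$. We call this \emph{rescaling by $L$}. It divides $\Xi$ by $L$, multiplies $V$ and $V^*$ by $L^{2k-1}$, and turns $\theta B$ into a copy of $\theta L^{-k-1/2}B$.

\begin{lemma}\label{lem:compact}
Let $c_n=c>0$ for all $n$, or $c_n\to c=0$, and let $A_n\to\infty$. Suppose that on $(-A_n,A_n)$ the pair $(\phi_n,H_n)$ satisfies {\rm(i)} and {\rm(iii)} for the mesh $c_n$, with $\nu_n=\phi_n^{(k)}$, and
\begin{equation}\label{approx}
(-1)^kH_n^{(k)}=\omega_n(\phi_n-\phi_{0n})\lambda_{c_n}-dY_n.
\end{equation}
Suppose that, uniformly on this interval,
\[
\omega_n\to1,\qquad\frac{\phi_{0n}-\phi_0}{1+|t|^k}\to0,\qquad|Y_n(t)|\le K(1+|t|),\qquad\phi_n-\phi_0=o(A_n^k).
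\]
We allow $A_n=\infty$, with the last condition replaced by {\rm(iv)}. Then $\phi_n$ and $H_n$ are locally bounded, uniformly in large $n$.

If also $Y_n\to Y_c$ locally uniformly, with $Y$ continuous, then each subsequence has a further subsequence converging to a solution of $P(c,Y)$. Here $H_n\to H$ locally uniformly, $\phi_n\to\phi$ at continuity points, and $\nu_n\to\nu$ vaguely.
\end{lemma}

\begin{proof}
Suppose first that, for some $\e\le1/100$,
\begin{equation}\label{growth}
|\phi_n-\phi_0|\le C+\e|t|^k\quad\text{on }(-A_n,A_n).
\end{equation}
On $[R,2R]$ the uniform distance from $\phi_0$ to the polynomials of degree $<k$ is at least $R^k/16$. So for large $R$ both intervals $\pm[R,2R]$ contain knots, as soon as $A_n>2R$. By \eqref{approx}, $H_n$ is a locally bounded function plus a polynomial of degree $<k$. Since $H_n$ vanishes at these knots, the polynomial has bounded coefficients. If $Y_n\to Y_c$, Helly's theorem gives a convergent subsequence, whose limit satisfies (i) and (ii). Each point of $\supp\nu$ is a limit of knots, so (iii) holds too. Moreover, $\supp\nu$ is unbounded in both directions.

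It remains to prove \eqref{growth} for every $\e\le1/100$, with $C$ depending on $\e$; this also gives (iv). We use a blow-up argument, as is common for free boundary problems. Let
\[
L_n=\sup\Bigl\{L\le A_n:\ \sup_{|t|<L}|\phi_n-\phi_0|\ge\e L^k\Bigr\},\qquad\sup\emptyset=0.
\]
Then $L_n$ is finite, $L_n/A_n\to0$, and $|\phi_n-\phi_0|\le\e\max(L_n,|t|)^k$. Suppose that $L_n\to\infty$ along a subsequence, and rescale by $L_n$. The mesh and the noise then tend to zero, \eqref{growth} holds, and $\sup_{|t|\le1}|\phi_n-\phi_0|\ge\e$. By the first part we get a limit satisfying (i)--(iii) with $c=0$ and $Y=0$.

On a bounded gap $(a,b)$ of $\supp\nu$ we have $(-1)^kH^{(2k)}=-1$. Also $H$ vanishes at $a$ and $b$, and for $k=2$ so does $H'$, since $H\ge0$ is $C^1$. Hence $H=-\{(t-a)(b-t)\}^k/(2k)!<0$ on the gap, which is impossible. So $\supp\nu=\R$, $H=0$ and $\phi=\phi_0$. As $\phi_0$ is continuous, the monotone or convex functions $\phi_n$ converge locally uniformly. This is a contradiction, so $L_n$ is bounded.
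\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:unique}]
\emph{Uniqueness.} Let $K_Y(s)=\sup_t|Y(s+t)-Y(s)|/(1+|t|)$. We prove uniqueness whenever $K_Y$ is bounded on a sequence $(s_j)$ in $\T_c$ which is unbounded in both directions. This holds for bounded $Y$, and almost surely for $\theta B$ by the ergodic theorem.

Let $(\phi_i,H_i)$, $i=1,2$, be solutions, and put $\Delta=H_1-H_2$. Shift the origin to $s_j$ and subtract from $\phi_i$ the Taylor polynomial of $\phi_0$ of degree $k-1$. Lemma~\ref{lem:compact} then shows that $\Delta$ and $\phi_1-\phi_2$ are bounded near $s_j$, uniformly in $j$.

Let $c=0$. By (ii) and (iii), $(-1)^k\Delta\Delta^{(2k)}=\Delta(\nu_1-\nu_2)\le0$. Put $\Psi=\Delta^2/2$ if $k=1$, and $\Psi=\Delta'^2-\Delta\Delta''$ if $k=2$. In both cases
\[
\Psi''=(\Delta^{(k)})^2-(-1)^k\Delta\Delta^{(2k)}\ge(\phi_1-\phi_2)^2.
\]
For $c>0$ take $\Psi(t)=\Delta(t)^2/2$, or $\Psi(t)=\Delta(t)^2-\Delta(t-c)\Delta(t+c)$, on $\T_c$. The same computation with differences shows that the second difference of $\Psi$ is at least a positive multiple of $(\phi_1-\phi_2)^2$. So $\Psi$ is convex and bounded along $(s_j)$, and hence constant. Thus $\phi_1=\phi_2$. Then $\Delta$ is a polynomial vanishing at infinitely many knots, so $\Delta=0$.

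\emph{Existence.} Let $c>0$ and $Y=\theta B$. Let $\phi_A$ be the monotone or convex least squares fit to $\phi_0(t)+\{Y(t)-Y(t-c)\}/c$ on $\T_c\cap[-A,A]$. Its Fenchel conditions are (ii) and (iii). Projection is a contraction, so $\int(\phi_A-\phi_0)^2d\lambda_c=O(A)$. By monotonicity or convexity, $\phi_A-\phi_0=o(A^k)$ on $[-A/2,A/2]$. Now apply Lemma~\ref{lem:compact} with $A\to\infty$. For $c=0$ apply it once more, with $c_n\downarrow0$.
\end{proof}

\begin{lemma}\label{lem:generic}
For the solution of $P(c,\theta B)$, almost surely $\{t\in\T_c:H(t)=0\}=\supp\nu$. If $c=0$, then almost surely $H(0)>0$.
\end{lemma}

\begin{proof}
Let $J$ be a point of $\T_c$ if $c>0$, and an open interval with rational endpoints if $c=0$. Let $\beta$ be positive on $J$ and zero on the rest of $\T_c$. We take $\beta$ smooth if $c=0$, and interpolate it in the same way as $H$ if $c>0$. Choose a bounded Cameron--Martin function $b$ with $db_c=-(-1)^k\beta^{(k)}$.

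If $(\phi,H)$ solves $P(c,Y)$ and $\nu(J)=0$, then $(\phi,H+s\beta)$ solves $P(c,Y+sb)$ for $s>0$. By uniqueness, almost every line $Y+\R b$ contains at most one path for which $\nu(J)=0$ while $H$ has a zero in $J$. Wiener measure has absolutely continuous conditional laws on these lines, so such paths form a null set. This proves the first claim.

Let $c=0$ and $H(0)=0$. For $k=1$ we get $H(t)=\theta B(t)+O(t)$ as $t\downarrow0$. For $k=2$ we get $H'(0)=0$ and $H(t)=-\theta\int_0^tB+O(t^2)$. By scaling and Blumenthal's zero-one law, both expressions almost surely take negative values.
\end{proof}

We will often use the following consequence.
\begin{itemize}
\item[$(*)$] If in Lemma~\ref{lem:compact} the limit $Y$ is a typical path of $\theta B$, then the whole sequence converges and $\pi(\phi_n)\to\pi(\phi)$. Each knot of $\phi$ is a limit of knots of $\phi_n$. Each compact subset of $\T_c\setminus\supp\nu$ is eventually free of knots of $\phi_n$.
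\end{itemize}

\begin{lemma}\label{lem:tails}
Let $c<\infty$.
\begin{enumerate}
\item[(a)] $P(|\Xi_c(\theta B)|>x)\le C\exp\{-x^{2k+1}/(C\theta^2)\}$ for $x\ge Cc$.
\item[(b)] $\Xi_c$ is unbounded, and $\liminf_{x\to\infty}x^{-2}\log P(|T_c^*|>x)$ is at least $-1/6$ if $k=1$, and at least $-1/5$ if $k=2$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The only solution of $P(0,0)$ has $\phi=\phi_0$. By Lemma~\ref{lem:compact} there is therefore an $\e>0$ such that $|\Xi_c(Y)|\le1$ whenever $c\le\e$ and $K_Y(0)\le\e$. Rescale by $x$ and apply Fernique's theorem to the norm $K_B(0)$.

(b) Let $J=(-\e,1-\e)$. Let $\phi=\phi_0$ outside $J$. On $J$ let $\phi$ be the constant $1/2-\e$ if $k=1$, and the chord of $\phi_0$ if $k=2$. Let $H(t)=\e\beta(t+\e)$, where $\beta$ is smooth, positive on $(0,1)$ and zero elsewhere. This pair solves $P(0,Y)$ for $Y'=\phi-\phi_0-(-1)^kH^{(k)}$. As $\e\downarrow0$, $\|Y'\|_2^2$ tends to $a_k$, where $a_1=1/12$ and $a_2=1/120$.

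Rescale $P(c,B)$ by $L\to\infty$. Let $Q_L$ be the law under which the rescaled noise is $Y+L^{-k-1/2}B$. It is equivalent to Wiener measure, with relative entropy $L^{2k+1}\|Y'\|_2^2/2$. Under $Q_L$ the rescaled solution tends to $(\phi,H)$, by Lemma~\ref{lem:compact} and uniqueness. So compact subsets of $J$ become free of knots, and $\Xi_c/L\to1/2-\e$. In particular $\Xi_c$ is unbounded.

The supremum of $\pi(g)^2/\int_Jg^2$ over polynomials of degree $<k$ is $b_k$, where $b_1=1$ and $b_2=12$. Hence $\limsup L^{2k-1}V_c^*\le b_k$, and the event $\{T_c^*>L^{k+1/2}(1/2-2\e)/\sqrt{b_k}\}$ has $Q_L$-probability tending to one. For any event $\mathcal A$,
\[
\log P(\mathcal A)\ge-\{\text{relative entropy}+\log2\}/Q_L(\mathcal A).
\]
Letting $L\to\infty$ and then $\e\downarrow0$ gives the lower bound $-2a_kb_k$.
\end{proof}

\subsection{Global behavior of the MLE}

We treat the MLE and its bootstrap version together. Let $\Q_n$ be either $\PP_n$ or the bootstrap empirical measure $\PP_n^*$, and let $\hat F_n$ be the corresponding MLE. Probabilities are unconditional, and $P$ also denotes the law of $X$. Put $u_n=\hat G_n-G_0$.

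A unit mass at $s$ has density $\psi_s(x)=1\{y<s\le z\}$ if $k=1$, and $\psi_s(x)=\min(s-h-y,z-s+h,e,w)_+$ if $k=2$. The Fenchel conditions for the MLE are
\begin{equation}\label{fenchel}
\Q_n(\psi_s/\hat q_n)\le1\ \text{ for all }s,\quad\text{with equality at the points of mass.}
\end{equation}
In particular $\hat F_n$ has no mass beyond $M'=M+2e_1+3$, and we only consider such $F$. We use four more facts.
\begin{itemize}
\item[(F1)] The $q_F$ are uniformly bounded. For $\eta>0$ and small $h$, $q_0\ge1/C_\eta$ on the set $\mathcal A_\eta=\{z>\eta,\ y<M-\eta\}$.
\item[(F2)] Under $\mu$ each corner has a bounded density with respect to $\lambda_h$, and each pair of corners has a bounded density with respect to $\lambda_h^2$. This follows from (C2).
\item[(F3)] If $g=0$ on $(-\infty,0)$, then $g(z)=\sum_{i,j\ge0}Dg(e,w,z-ie-jw)$, with a single sum if $k=1$. The number of nonzero terms is bounded for $z\le A$. Hence $\int_{t\le A}g^2d\lambda_h\le C_A\int_{z\le A}(Dg)^2d\mu$.
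\item[(F4)] Bounded monotone functions have bracketing entropy $O(1/\e)$ in $L_2(Q)$, uniformly in the probability measure $Q$ (VW, Theorem 2.7.5). If a class has envelope $F$ and uniform entropy integral $J$, then $\E\sup|\sqrt n(\Q_n-P)f|\le CJ\|F\|_{P,2}$. This is VW, Theorem 2.14.1, applied also conditionally for $\PP_n^*$.
\end{itemize}

Let $\Gamma(q)=\int(q-q_0)^2/(q+q_0)\,d\mu$ and $r_n=\max\{n^{k/(2k+1)},(nh_n)^{1/2}\}$.

\begin{lemma}\label{lem:rate}
$\Gamma(\hat q_n)=O_p(r_n^{-2})$.
\end{lemma}

\begin{proof}
Following van de Geer \cite{geer}, put $m_F=(q_F-q_0)/(q_F+q_0)$. This is bounded by one and concave in $F$. We have $Pm_F=-\Gamma(q_F)/2$ and $Pm_F^2\le\Gamma(q_F)$. Let $\mathcal L(F)=n\Q_nm_F$. By \eqref{fenchel} and Jensen's inequality, $\mathcal L(\hat F_n)\ge0$. So, if $\Gamma(\hat q_n)>\e^2$, the segment from $\bar F_0$ to $\hat F_n$ contains an $F_1$ with
\begin{equation}\label{F1}
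\Gamma(q_{F_1})=\e^2,\qquad\mathcal L(F_1)\ge0.
\end{equation}

\emph{The bound $O_p(1/(nh))$.} For $h>0$ the model is a simplex of dimension $d\le M'/h$. We use a shrinking argument like the one Blum and Kalai \cite{BK} gave for universal portfolios. The inequalities $(\PP_ne^{f})^n\le\exp\{n\PP_n(e^f-1)\}$ and $\exp(e^x-1)\le1+x+2x^2$ for $|x|\le1/8$ give, for both choices of $\Q_n$,
\[
\E e^{\mathcal L(F)/8}\le e^{-n\Gamma(q_F)/32}.
\]
Let $\mathcal B$ be the convex set $\{F:\Gamma(q_F)\le\e^2\}$. The uniform average $\mathcal Y$ of $\exp\{\mathcal L/8+n\Gamma/32\}$ over $\mathcal B$ has $\E\mathcal Y\le1$.

Suppose that \eqref{F1} holds, and consider the subset $0.99F_1+0.01\mathcal B$ of $\mathcal B$. The squared Hellinger distance $\int(\sqrt q-\sqrt{q_0})^2d\mu$ lies between $\Gamma/2$ and $\Gamma$. Its convexity and the triangle inequality give $\Gamma\ge\e^2/4$ on this subset. Moreover, $\mathcal L(0.99F_1+0.01F)\ge0.01\mathcal L(F)$. By Jensen's inequality,
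\[
\mathcal Y\ge100^{-d}\exp\{n\e^2/128+\bar{\mathcal L}/800\},
\]
where $\bar{\mathcal L}$ is the average of $\mathcal L$ over $\mathcal B$. This average has mean at least $-n\e^2/2$ and variance at most $2n\e^2$. Chebyshev's and Markov's inequalities now give
\[
P\{\Gamma(\hat q_n)>\e^2\}\le8/(n\e^2)+100^d\exp(-n\e^2/200).
\]
Take for $n\e^2$ a large multiple of $1/h$.

\emph{The bound $O_p(n^{-2k/(2k+1)})$.} We first show that the functions $\sqrt{q_F}$ have bracketing entropy $O(\e^{-1/k})$ in $L_2(\mu)$, uniformly in $h$. Since $|\sqrt{\sum a_j}-\sqrt{\sum b_j}|^2\le\sum|\sqrt{a_j}-\sqrt{b_j}|^2$, it suffices to treat subprobability measures $F$ on a fixed interval $J$ of length $e_0/2$. Write $\|F\|$ for the total mass. For $k=1$, $q_F(x)$ is $F(z)$ or $\|F\|-F(y)$, depending only on $x$, and (F4) applies.

For $k=2$ there are three cases, again depending only on $x$. On $J$ the function $s\mapsto\psi_s(x)$ equals $(z-s+h)_+$, or equals $(s-h-y)_+$, or is at least $e_0/2$. In the third case $q_F/\|F\|\ge e_0/2$ is a signed sum of four values of a convex Lipschitz function. Such functions have uniform-norm entropy $O(\e^{-1/2})$ (VW, Corollary 2.7.10), and the factor $\|F\|^{1/2}$ adds only $O(\log(1/\e))$.

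In the first two cases $q_F$ is a bounded monotone convex function of $z$ or of $y$. Gao and Wellner \cite{GW} proved that uniformly bounded convex nonincreasing densities on a bounded interval have Hellinger bracketing entropy $O(\e^{-1/2})$. Up to reflection, our functions are restrictions of a fixed multiple of such densities. So we get the required brackets for Lebesgue measure.

To pass to $\lambda_h$, let $G_1,G_2$ be nonnegative, nondecreasing and linear on $[t-h,t]$. Then $|G_1-G_2|\ge|G_1(t)-G_2(t)|/2$ on at least a quarter of this interval. Hence
\[
h\bigl(\sqrt{G_1(t)}-\sqrt{G_2(t)}\bigr)^2\le16\int_{t-h}^t\bigl(\sqrt{G_1}-\sqrt{G_2}\bigr)^2.
\]
So the pointwise infimum and supremum of the members of a bracket form a bracket for $\lambda_h$, of at most four times the size.

The function $m_F$ increases with $q_F$, and $\sqrt{q_0}\,|m_F-m_{F'}|\le2|\sqrt{q_F}-\sqrt{q_{F'}}|$. So the $m_F$ satisfy the same entropy bound in $L_2(P)$. The bracketing maximal inequality (VW, Lemma 3.4.3) gives, with $J=C\e^{1-1/(2k)}$,
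\[
\E\sup_{\Gamma(q_F)\le\e^2}\sqrt n\,|(\Q_n-P)m_F|\le CJ\{1+J/(\e^2\sqrt n)\}.
\]
For $\PP_n^*-\PP_n$ we first use VW, Lemma 3.6.6, which bounds the expectation by four times that for the functions $\tilde Nm_F$, with $\tilde N$ an independent symmetrized Poisson variable. By \eqref{F1}, $(\Q_n-P)m_{F_1}\ge\e^2/2$. Markov's inequality, with $\e$ a large multiple of $n^{-k/(2k+1)}$, completes the proof.
\end{proof}

By (F3), $\|u_n\|_2=O_p(1/r_n)$ on bounded intervals. Since $\hat G_n$ is monotone and $G_0$ is Lipschitz,
\begin{equation}\label{sup}
\|u_n\|_\infty=O_p(r_n^{-2/3}+h_n).
\end{equation}

\emph{The case of fixed $h>0$.} The sample space is finite, $\hat F_n$ is consistent, and $\bar F_0$ has positive mass at all grid points from $h$ up to its last support point. For $s$ beyond this point,
\[
\Q_n(\psi_s/\hat q_n)\to\int_{q_0>0}\psi_s\,d\mu<1.
\]
So $\hat F_n$ has the same support as $\bar F_0$ with probability tending to one. The Fisher information on this support is nonsingular by (F3). The classical theory for multinomial models now gives (b), (c) and (d) of Theorem~\ref{th:threshold}, and $\hat\sigma_n$ has a positive finite limit.

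Every sequence in $\mathcal H$ has a subsequence which is constant and positive, or tends to zero. So from now on we assume $h_n\to0$. By \eqref{sup}, and convexity if $k=2$, $\hat F_n\to F_0$ uniformly in probability. So the knots of $\hat G_n$ become dense in $(0,M)$. These knots are the points $s-(k-1)h$, with $s$ a point of mass of $\hat F_n$.

\begin{lemma}\label{lem:support}
For each $\eta>0$, with probability tending to one $\hat F_n$ has no mass beyond $M+\eta$.
\end{lemma}

\begin{proof}
Let $\zeta>0$ be small. By (F1), (F4) and \eqref{sup},
\[
\Q_n(1_{\mathcal A_\zeta}\psi_s/\hat q_n)=\int_{\mathcal A_\zeta}\psi_s\,d\mu+o_p(1),
\]
uniformly in $s$. For $s=\lceil M+\zeta\rceil_h$ the integral is at least $1-C\zeta^k$. For this $s$ we also have $\psi_s\ge(\zeta/2)^{k-1}$ at all observations with $y\ge M-\zeta$, since these have $y\le M+h$. So \eqref{fenchel} gives $\Q_n(1\{y\ge M-\zeta\}/\hat q_n)\le C\zeta+o_p(1)$.

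For $s\ge M+\eta$ the integral is at most $1-1/C_\eta$, with $C_\eta$ independent of $\zeta$. Hence $\Q_n(\psi_s/\hat q_n)\le1-1/C_\eta+C\zeta+o_p(1)$, uniformly in these $s$. For small $\zeta$ this is less than one.
\end{proof}

The next lemma removes the coupling between distant points.

\begin{lemma}\label{lem:weak}
Let $v_n(t)=r_nu_n(\lceil t\rceil_h)$. Then $\int v_n\varphi\to0$ in probability for each compactly supported $\varphi\in L_2(\R)$.
\end{lemma}

\begin{proof}
Call $g$ a test function if it is smooth and, for some $\eta>0$, zero on $(-\infty,\eta]$ and constant on $[M-\eta,\infty)$. For $k=1$ the constant must be zero. Let $g_n$ be the piecewise constant ($k=1$) or piecewise linear ($k=2$) interpolant of $g$ at the knots of $\hat G_n$, extended by constants. The $g_n$ have bounded variation and tend to $g$ uniformly.

With probability tending to one, $Dg_n$ vanishes outside $\mathcal A_{\eta/2}$ and equals $q_\gamma$ for a measure $\gamma$ of total mass zero on the points of mass of $\hat F_n$. Then $\Q_n(Dg_n/\hat q_n)=0$ by \eqref{fenchel}, and $\int Dg_n\,d\mu=0$. By (F4),
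\[
\int\frac{Dg_n\,Du_n}{\hat q_n}\,d\mu=(\Q_n-P)\frac{Dg_n}{\hat q_n}=O_p(n^{-1/2})=o_p(1/r_n).
\]
Hence $\int Dg\,Dv_n/q_0\,d\mu\to0$ in probability.

Along a subsequence we may assume, by the almost sure representation theorem, that this holds almost surely for a countable dense family of test functions. We may also assume that $r_n^2\Gamma(\hat q_n)$ is bounded and that the conclusions of \eqref{sup} and Lemma~\ref{lem:support} hold almost surely.

Let $v$ be a weak limit point of $v_n$ in $L_{2,\rm loc}$. We show that $v=0$. The rounded shifts $a$ converge uniformly to the unrounded ones, so $Dv_n\to Dv$ weakly. With $D$, $q_0$ and $\mu$ now taken for $h=0$, we get three properties.
\begin{itemize}
\item $v=0$ on $(-\infty,0)$, and $v$ equals a constant $v_\infty$ on $(M,\infty)$, with $v_\infty=0$ if $k=1$.
\item $\int(Dv)^2/q_0\,d\mu<\infty$, by lower semicontinuity on each $\mathcal A_\eta$.
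\item $\int Dg\,Dv/q_0\,d\mu=0$ for all test functions $g$.
\end{itemize}
By approximation in $L_2$, the last identity also holds for $g=v-v_1-v_2$, where $v_1=v1_{(0,\eta)}$ and $v_2=(v-v_\infty)1_{(M-\eta,M)}$.

Now $\int(Dv_1)^2/q_0\,d\mu\to0$ as $\eta\downarrow0$. Indeed, where $z<\eta$ we have $Dv_1=Dv$, and the second property applies. Where another corner lies in $(0,\eta)$, $q_0$ is bounded below and the contribution is at most $C\int_0^\eta v^2$. The same argument, with $y$ in place of $z$, applies to $v_2$. It follows that $\int(Dv)^2/q_0\,d\mu=0$. Also $Dv=0$ where $q_0=0$, by the first property. So $v=0$ by (F3).
\end{proof}

\subsection{The local limit}

\begin{proof}[Proof of Theorem~\ref{th:limit}]
Put $f=f_0(t_0)$. Let $\delta=\delta_n$ if $c=0$, $\delta=h_n/c$ if $0<c<\infty$, and $\delta=h_n$ if $c=\infty$. The mesh $h/\delta$ then tends to $0$, equals $c$, or equals $1$. Put $\theta_n=(\delta_n/\delta)^{k+1/2}$, which tends to $1$ if $c<\infty$ and to $0$ if $c=\infty$. Note that $r_n\asymp(n\delta)^{1/2}$. Choose $A_n\to\infty$ with $\delta A_n\to0$ so slowly that $\|u_n\|_\infty+h=o_p((\delta A_n)^k)$.

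\emph{The local equation.} Define a signed measure $\Lambda_n$ and a function $\hat H_n$ by
\[
\int g\,d\Lambda_n=\Q_n(Dg/\hat q_n),\qquad\hat H_n(\tau)=1-\int_{[\tau,\infty)}(t-\tau)^{k-1}\,d\Lambda_n(t).
\]
By \eqref{fenchel}, $\hat H_n\ge0$ on $(0,\infty)$, with equality at the knots. Also $(-1)^k\hat H_n^{(k)}=-\Lambda_n$. For $g$ supported near $t_0$ we have $\int Dg\,d\mu=0$, and therefore
\[
\int g\,d\Lambda_n=(\Q_n-P)\frac{Dg}{\hat q_n}-\int g\,(\kappa_nu_n+R_n)\,d\lambda_h.
\]
Here, with $a$ and $a'$ running through the $2^k$ shifts and the signs those of $D$,
\[
\kappa_n(t)=\E\,\frac1{EW}\sum_a\frac1{\hat q_n(E,W,t+a)},\qquad
R_n(t)=\E\,\frac1{EW}\sum_{a\ne a'}\pm\frac{u_n(t+a-a')}{\hat q_n(E,W,t+a)}.
\]
The expectation is over $(E,W)$ only, and $a\ne a'$ refers to different corners.

Uniformly for $|t-t_n|\le\delta A_n$ we have $\kappa_n\to\kappa$ in probability and
\begin{equation}\label{offdiag}
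R_n=o_p(1/r_n).
\end{equation}
To see \eqref{offdiag}, replace the weights $1/(EW\hat q_n)$ by their limits at $t_0$. By (F2) this changes $r_nR_n$ by $o_p(1)\|v_n\|_2$. What remains is the integral of $v_n$ against translates of weighted densities of the rounded differences $a-a'$. These densities are uniformly bounded and converge in $L_1$, hence in $L_2$, to a fixed function. The convergence is clear if $(E^0,W^0)$ has a continuous density, and follows in general by approximation in $L_1$. Lemma~\ref{lem:weak} now gives \eqref{offdiag}.

Extend $\hat G_n$ between grid points as a step function or linearly, and extend $G_0$ by its defining integral. Subtract from $\hat G_n(t_n+\delta t)$ and from $G_0(t_n+\delta t)$ the Taylor polynomial of degree $k-1$ of the latter at $t=0$, and divide by $f\delta^k$. Call the results $\phi_n$ and $\phi_{0n}$. Put $H_n(t)=\hat H_n(t_n+\delta t)/(\kappa f\delta^{2k})$. Then \eqref{approx} holds with $\omega_n=\kappa_n/\kappa$ and
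\[
Y_n(t)=\theta_n\Bigl(\frac n{\kappa\delta}\Bigr)^{1/2}\Bigl\{(\Q_n-P)\frac{Dg_t}{\hat q_n}-\int g_tR_n\,d\lambda_h\Bigr\}.
\]
Here $g_t=1_{(t_n,t_n+\delta t]}$ for $t\ge0$ and $g_t=-1_{(t_n+\delta t,t_n]}$ for $t<0$. Moreover,
\begin{equation}\label{error}
\hat F_n(t_n)-\bar F_0(t_n)=f\delta\,\pi(\phi_n-\phi_{0n}).
\end{equation}

\emph{The noise.} By \eqref{offdiag}, the term with $R_n$ contributes $o_p(1)(1+|t|)$ to $Y_n/\theta_n$. Consider the functions $Dg_t(1/q_F-1/q_0)$ with $|t|\le2^j\le2A_n$ and $\|G_F-G_0\|_\infty\le\eta$. They have the envelope $C\eta$ times the indicator that a corner lies within $2^j\delta$ of $t_n$. Their uniform entropy integral, relative to this envelope, is $O(\eta^{-1/2})$. By (F4), the expected supremum of $\sqrt n|\Q_n-P|$ over this class is at most $C(\eta2^j\delta)^{1/2}$. For the functions $Dg_t/q_0$ it is at most $C(2^j\delta)^{1/2}$.

Summing over $j$ shows that $\sup_{|t|<A_n}|Y_n(t)|/\{\theta_n(1+|t|)\}=O_p(1)$. Letting $\eta\downarrow0$ shows that on compact sets we may replace $\hat q_n$ by $q_0$. The functions $Dg_t/q_0$ are bounded and centered. Two corners both lie within $O(\delta)$ of $t_n$ with probability $O(\delta^2)$, so
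\[
P(Dg_s\,Dg_t/q_0^2)=\kappa\int g_sg_t\,d\lambda_h+o(\delta).
\]
Since $n\delta\to\infty$, the central limit theorem for changing classes (VW, Theorem 2.11.22) applies. For $\Q_n=\PP_n$ it gives $Y_n/\theta_n\dto B_c$, locally uniformly, with $B_1$ in place of $B_c$ if $c=\infty$. Applied conditionally to $\PP_n^*-\PP_n$, it gives an independent copy $B^*$. So for $\Q_n=\PP_n^*$ the limit is $(B+B^*)_c$, jointly with the former limit.

Along subsequences we may assume that all these convergences and bounds hold almost surely. Then Lemma~\ref{lem:compact} applies.

(i) If $c<\infty$, the result follows from $(*)$ and \eqref{error}.

(ii) If $c=\infty$, then $Y_n\to0$. The solution of $P(1,0)$ interpolates $\phi_0$ and has a knot at every integer. So each fixed integer is eventually a knot of $\phi_n$, and $H_n$ eventually vanishes on any fixed bounded interval. By \eqref{approx},
\begin{equation}\label{linear}
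\omega_n(j)\{\phi_n(j)-\phi_{0n}(j)\}=Y_n(j)-Y_n(j-1),\qquad j=-1,0.
\end{equation}
Hence $\pi(\phi_n-\phi_{0n})/\theta_n\dto N(0,k)$. Finally, $fh\theta_n=(n\kappa h^{2k-1})^{-1/2}$.

(iii) Let $d_n=\max(h_n,n^{-1/(2k+1)})$, so that $\rho_n=(nd_n^{2k-1})^{-1/2}\le d_n$. Let $\beta$ be smooth and compactly supported, with $\beta^{(k-1)}=1$ on $[-1,0]$. Put
\[
F(t)=F_0(t)+a\rho_n\beta^{(k-1)}((t-t_n)/d_n).
\]
For small $a>0$ this $F$ belongs to the class in (iii), and $\bar F(t_n)-\bar F_0(t_n)=a\rho_n$. The function $G_0$ changes by $O(a\rho_nd_n^{k-1})$ on an interval of length $O(d_n)$. So the $\chi^2$ divergence for one observation is $O(a^2/n)$, and Le Cam's two-point bound applies.
\end{proof}

\subsection{The observed Fisher information}

Now $\Q_n=\PP_n$. Let $\mathcal V_n$ be the space of functions $G_\gamma$, with $\gamma$ as in \eqref{sigma}, and put $\mathcal I(g)=\PP_n(Dg/\hat q_n)^2$.

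We divide $\R$ into blocks $[jb,(j+1)b)$. If $h\ge n^{-1}\log^2n$, we take $b=h$ and mark no blocks. Otherwise we take $b\sim n^{-1}\log^3n$, a multiple of $h$ if $h>0$, and \emph{mark} the blocks which contain a knot.

\begin{lemma}\label{lem:info}
Let $N_n$ be intervals shrinking to $t_0$, and let $N_n'$ be $N_n$ without the marked blocks. Then, uniformly in $g\in\mathcal V_n$,
\[
\mathcal I(g)\ge\{\kappa-o_p(1)\}\int_{N_n'}g^2\,d\lambda_h.
\]
\end{lemma}

\begin{proof}
Fix a small $\eta>0$. Let $\mathcal E$ be the union of the blocks which meet $[0,\eta]$ or $[M-\eta,M+\eta]$. Call the blocks between these two parts \emph{interior}. Let $\mathcal A$ be the set of $x\in\mathcal A_\eta$ with no corner in $\mathcal E$.

Let $\mathcal G$ be the space of functions which are polynomials of degree $<k$ on each interior block, constant to the right of $\mathcal E$, and zero elsewhere. Its dimension is $O(1/b)$. Put
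\[
\|g\|^2=\int_{t\le M+e_0/2}g^2\,d\lambda_h,\qquad Q(g)=\int_{\mathcal A}(Dg)^2/q_0\,d\mu.
\]

\emph{Step 1: the population form.} If $z\le M+e_0/2$, then $y<M-\eta$. By (F3) and (F2) we get $\|g\|^2\le CQ(g)+C\eta\|g\|^2$ on $\mathcal G$, where the last term accounts for the $x$ with a corner in $\mathcal E$. So for small $\eta$,
\begin{equation}\label{coercive}
\|g\|^2\le CQ(g),\qquad g\in\mathcal G.
\end{equation}
Let $g_1=g1_{N_n}$, and expand the bilinear form of $Q$ over pairs of corners. By (F2) and \eqref{coercive},
\[
Q(g,g_1)=\int g_1^2\tilde\kappa\,d\lambda_h+o(1)\|g_1\|Q(g)^{1/2},\qquad
Q(g_1)=\int g_1^2\tilde\kappa\,d\lambda_h+o(1)\|g_1\|^2,
\]
where $\tilde\kappa=\kappa+O(\eta)+o(1)$ on $N_n$. The Cauchy--Schwarz inequality gives
\begin{equation}\label{localform}
Q(g)\ge\{\kappa-C\eta-o(1)\}\int_{N_n}g^2\,d\lambda_h,\qquad g\in\mathcal G.
\end{equation}

\emph{Step 2: the empirical form.} By \eqref{coercive}, $1_{\mathcal A}(Dg/q_0)^2\le C_\eta Q(g)/b$ on $\mathcal G$. We use the matrix Chernoff bound \cite[Theorem 1.1]{tropp}. It says that an average of $n$ i.i.d.\ positive semidefinite $d\times d$ matrices, with identity mean and norm at most $R$, has an eigenvalue below $1-\eta$ with probability at most $d\exp\{-n\eta^2/(2R)\}$. Since $nb\ge\log^2n$, we get with probability tending to one
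\begin{equation}\label{chernoff}
\PP_n\{1_{\mathcal A}(Dg/q_0)^2\}\ge(1-\eta)Q(g)\quad\text{for all }g\in\mathcal G.
\end{equation}

For $g\in\mathcal V_n$, let $\bar g$ be $g$ with its values on $\mathcal E$ and on the marked blocks replaced by zero. By Lemma~\ref{lem:support}, $\bar g\in\mathcal G$. We have $Dg=D\bar g$ at all $x\in\mathcal A$ without a corner in a marked block, and $\hat q_n/q_0\to1$ uniformly on $\mathcal A$. If $b=h$, the lemma follows from \eqref{localform} and \eqref{chernoff} by letting $\eta\downarrow0$.

\emph{Step 3: the marked blocks.} Let $b>h$. With probability tending to one, each block contains at most $Cnb$ corners of observations. We claim that for each $\e>0$ and large $n$ the following two statements hold with probability at least $1-\e$.
\begin{itemize}
\item The marked interior blocks have total length at most $\e$.
\item For each interior block $J$, at most $\e nb$ observations have one corner in $J$ and another in a marked interior block.
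\end{itemize}
Given the claim, the observations with a corner in a marked block contribute at most
\[
C_\eta\e\Bigl\{b\sum_{J\text{ interior}}\sup_J\bar g^2+\bar g(\infty)^2\Bigr\}\le C_\eta\e\,Q(\bar g)
\]
to the left side of \eqref{chernoff} for $\bar g$. The lemma then follows by letting first $\e$ and then $\eta$ tend to zero.

To prove the claim, let $\chi=-1_{[0,1)}$ if $k=1$, and $\chi(t)=(1-|t|)_+$ if $k=2$. At a knot $\tau$ we have $\hat H_n(\tau)=0$, while $\hat H_n\ge0$. Hence $\int\chi((t-\tau)/s)\,d\Lambda_n(t)\le0$ for $0<s<\tau$. Define $\Lambda_n^0$ as $\Lambda_n$, with $q_0$ in place of $\hat q_n$. Fix $K$, and call an interior block \emph{$j$-special} if it contains a $\tau$ with
\[
(n/b)^{1/2}\int\chi((t-\tau)/s)\,d\Lambda_n^0(t)\le j\quad\text{for all }s\in[b,Kb].
\]
By \eqref{sup}, $\|\hat q_n-q_0\|_\infty=O_p(n^{-2/9})=o_p((nb)^{-1/2})$. So with probability tending to one all marked interior blocks are $1$-special.

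On the scale $b$, the measure $(n/b)^{1/2}\Lambda_n^0$ converges to a multiple of white noise, as in the proof of Theorem~\ref{th:limit}. The multiple is bounded below over the interior blocks. So the probability that a given block is $3$-special is, uniformly, at most $p_K+o(1)$, where
\[
p_K=P\Bigl\{\exists\,\tau\in[0,1]:\ \int\chi((t-\tau)/s)\,dB(t)\le C_\eta\text{ for all }s\in[1,K]\Bigr\}.
\]
For $k=1$ the integral is $B(\tau)-B(\tau+s)$. For $k=2$ it is $s^{-1}\{\int_\tau^{\tau+s}B-\int_{\tau-s}^\tau B\}$, which differs from its value at $\tau=0$ by $o(1)$ as $s\to\infty$. In both cases it is almost surely unbounded above in $s$, for all $\tau\in[0,1]$. So $p_K\to0$ as $K\to\infty$. By Markov's inequality, for any $\e'>0$ we can choose $K$ such that the $3$-special blocks have total length at most $\e'$, with probability at least $1-\e'$. This gives the first statement.

For an interior block $J$, delete from $\Lambda_n^0$ the observations with a corner in $J$. Let $\Sigma_J$ consist of the blocks which are then $2$-special, together with the blocks within distance $(K+2)b$ of $J$. By (F2), the probability that some two blocks both contain corners of the same three observations is $O(b^{-2}(nb^2)^3)=o(1)$. Outside this event the deletion changes the statistics of the distant blocks by $O((nb)^{-1/2})$. So, for all $J$ simultaneously, $\Sigma_J$ contains all $1$-special blocks and has length at most $2\e'$.

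Now condition on the observations without a corner in $J$. This fixes $\Sigma_J$ and the number of remaining observations. These are i.i.d., and by (F2) each has another corner in $\Sigma_J$ with probability at most $C_\eta|\Sigma_J|$. Suppose that $|\Sigma_J|\le2\e'$ and that there are at most $Cnb$ remaining observations. By the binomial Chernoff bound, more than $C_\eta\e'nb$ of them have such a corner with probability at most $\exp(-\e'nb)$, if $C_\eta$ is large enough. A union bound over the $O(1/b)$ blocks $J$ proves the second statement.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:intervals}]
(i) We keep the notation of the proof of Theorem~\ref{th:limit}. For $g\in\mathcal V_n$ write $g(t_n+\delta t)=\delta^{k-1}\tilde g(t)$, and put
\[
Q_n(\tilde g)=\mathcal I(g)/(\kappa\delta^{2k-1}),\qquad\hat V_n=\sup\pi(\tilde g)^2/Q_n(\tilde g).
\]
Then
\[
\hat\sigma_n^2=\hat V_n/(\kappa\delta^{2k-1}),\qquad\hat T_n=\pi(\phi_n-\phi_{0n})\big/\bigl(\theta_n\hat V_n^{1/2}\bigr).
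\]
We show that, in the almost sure representation and for $c<\infty$,
\begin{equation}\label{sandwich}
V_c\le\liminf\hat V_n\le\limsup\hat V_n\le V_c^*.
\end{equation}

For the lower bound, let $g$ be as in the definition of $V_c$. By $(*)$ we can move its knots to nearby knots of $\phi_n$, keeping its step heights or nodal values. This gives $\tilde g_n$ with $\pi(\tilde g_n)\to\pi(g)$. Consider the measure which puts mass $\{n\kappa\delta q_0(X_i)^2\}^{-1}$ at each rescaled corner of each $X_i$. A computation of mean and variance shows that it tends vaguely to $\lambda_c$. The observations with two corners within $O(\delta)$ of $t_n$ form a fraction $O_p(\delta^2)$. Hence $Q_n(\tilde g_n)\to\int g^2d\lambda_c$, which proves the lower bound.

For the upper bound, first let $c=0$. Let $J$ be a compact subinterval of $(\tau^-,\tau^+)$ with zero in its interior. By $(*)$, eventually each $\tilde g$ is a polynomial of degree $<k$ on $J$, and $J$ meets no marked block. Lemma~\ref{lem:info} gives $\limsup\hat V_n\le b_k/|J|^{2k-1}$, with $b_1=1$ and $b_2=12$. Let $J$ increase to $(\tau^-,\tau^+)$. For $k=2$ the limit is $V_0^*$. For $k=1$ it is $1/(\tau^+-\tau^-)=V_0$.

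Next let $0<c<\infty$. No blocks are marked, and on any bounded interval $J$ the knots of $\phi_n$ are eventually those of $\phi$. So $\limsup\hat V_n$ is at most the supremum of $\pi(g)^2/\int_Jg^2d\lambda_c$ over all splines with these knots. As $J\uparrow\R$, this supremum decreases to $V_c$. For $k=1$ this is clear. For $k=2$, maximizers normalized by $\pi(g)=1$ have a pointwise limit point in $L_2(\lambda_c)$. For linear splines with knots $\tau_i$ we have
\[
\int g^2d\lambda_c\asymp\sum_ig(\tau_i)^2(\tau_{i+1}-\tau_{i-1}).
\]
So this limit point is approximated in $L_2(\lambda_c)$ by setting its distant nodal values to zero. This proves \eqref{sandwich}.

If $c=\infty$, all integers near zero are eventually knots, and the same two arguments give $\hat V_n\to k$. Since $0<V_c\le V_c^*<\infty$, part (i) follows from these limits and the proof of Theorem~\ref{th:limit}.

(ii) It suffices for the existence of $z$ that $(T_{c_j})$ is tight whenever $c_j\to c\in[0,\infty]$. For $c=0$, $(*)$ and the argument for the lower bound in \eqref{sandwich} give $\limsup|T_{c_j}|\le|T_0|$. For $c>0$ we first rescale to mesh $1$, so that the noise becomes $c_j^{-k-1/2}B$. If $c<\infty$ we then argue in the same way. If $c=\infty$, the argument for \eqref{linear} gives $T_{c_j}\dto N(0,1)$.

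Finally, any sequence $h_n\in\mathcal H$ has a subsequence on which $c_n$ converges in $[0,\infty]$. Along it, $\limsup P(|\hat T_n|\ge z)\le P(|T_c|\ge z)\le\alpha$ by (i).
\end{proof}

\subsection{The threshold}

\begin{proof}[Proof of Theorem~\ref{th:threshold}]
Condition (a) says that $c_n\to\infty$. Suppose that it holds. We may argue along subsequences, and the case of fixed $h$ has been treated. Theorem~\ref{th:limit}(ii) gives (b); a scaling which works for all subsequences is the median of the absolute error. Theorem~\ref{th:intervals}(i) gives (c).

For (d), subtract \eqref{linear} for the MLE from \eqref{linear} for the bootstrap MLE. Up to $o_p(1)$, the normalized difference is a linear statistic in $\PP_n^*-\PP_n$. Its conditional limit law is $N(0,k)$, which gives (d).

If (a) fails, we pass to a subsequence with $c_n\to c<\infty$. By Lemma~\ref{lem:tails}, $\Xi_c$ is nondegenerate and has tails lighter than those of any nondegenerate normal law. So (b) fails, by convergence of types. By Theorem~\ref{th:intervals}(i) and Lemma~\ref{lem:tails}(b),
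\[
\liminf_nP(|\hat T_n|>x)\ge P(|T_c^*|>x)>2\{1-\Phi(x)\}
\]
for all large $x$. So (c) fails, and the last statement of the theorem follows.

To show that (d) fails, we iterate the doubling argument of Kosorok \cite{kosorok}. The proof of Theorem~\ref{th:limit} gives joint convergence of the noise and the two normalized errors to $(B_c,\Xi_c(B),\Xi_c(B+B^*))$. If the bootstrap were consistent, then
\begin{equation}\label{harmonic}
\Xi_c(Y+B^*)-\Xi_c(Y)\ \text{ has the law of }\Xi_c
\end{equation}
for almost every path $Y$ of $B$.

Wiener measure has full support in the space of continuous functions with $Y(0)=0$ and $Y(t)=o(|t|)$, with the norm $K_Y(0)$. So a typical path $Y$ of $\sqrt jB$ is the limit in this norm of paths $Y_i$ satisfying \eqref{harmonic}. By $(*)$, $\Xi_c(Y_i)\to\Xi_c(Y)$ and almost surely $\Xi_c(Y_i+B^*)\to\Xi_c(Y+B^*)$. Hence \eqref{harmonic} holds for almost every path of $\sqrt jB$, for each $j\ge1$.

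By induction, $\Xi_c(\sqrt NB)$ is distributed as a sum of $N$ independent copies of $\Xi_c$. These have positive finite variance by Lemma~\ref{lem:tails}, so the sum is not $o_p(\sqrt N)$. But Lemma~\ref{lem:tails}(a) gives $\Xi_c(\sqrt NB)=O_p(N^{1/(2k+1)})$. This contradiction completes the proof.
\end{proof}

\end{document}
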